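# Learning Lipschitz Adversaries in Security Games: Tight Sample Complexity under Uniformly Random Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha, Kar and Tambe bounded the number of attacks needed to learn an adversary in a Stackelberg Security Game with $T$ targets. Their bound grows as $T\log T$ for a parametric model and faster than $T^T$ for a non-parametric Lipschitz model. They also advised collecting data against varied defender strategies. We determine how far such data can improve the non-parametric bound.

We assume that the true response is $L$-Lipschitz in the $\ell_1$ norm and that strategies are uniform over the coverage polytope with $K$ resources. We fix $B=KL\ge1$ and a sufficiently small error. There are three contributions: (1) $O(T\log T)$ attacks suffice to learn every such adversary; (2) $\Omega(T\log T)$ attacks are necessary, and as $T\to\infty$ the optimal coefficient of $T\log T$ is $e^{\Theta(B/\epsilon)}$ for $\ell_1$ error $\epsilon$ and $(B/\alpha)^{\Theta(B/\alpha)}$ for excess log loss $\alpha$; and (3) exponentially many attacks can still be needed if strategies come from a finite random library, or if the goal is a near-optimal defense.

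## 1. Introduction

In a Stackelberg Security Game (SSG), a defender commits to coverage probabilities and an adversary then chooses a target. When past attacks are on record, the defender can fit a model of the adversary's response and plan against it. The amount of data this takes decides which models are usable.

Sinha, Kar and Tambe [1] studied this question in the Probably Approximately Correct (PAC) model. For excess log loss $\alpha$ and constant confidence, they give a bound of $O(\alpha^{-2}T\log(T/\alpha))$ samples for the parametric generalized SUQR model. For their non-parametric Lipschitz (NPL) model the bound is $O(T^{T+1}/\alpha^{T+2})$. Their utility analysis assumes that the true response is Lipschitz in $\ell_1$, and it leads them to recommend data from all parts of the strategy space.

We keep that assumption and follow that recommendation by drawing strategies uniformly. The gap in $T$ between the two bounds then disappears. The bounds of [1] are distribution-free and agnostic, whereas ours need both the uniform distribution and a Lipschitz truth.

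Our *first contribution* is a learner that needs $O(T\log T)$ attacks when $B=KL\ge1$ and the accuracy are fixed (Theorem 2). Each attack probability may depend on all $T$ coverages and may be arbitrarily close to zero.

Our *second contribution* is a matching lower bound (Theorem 3). It holds even if the defender chooses her training strategies adaptively. For fixed $B\ge 1$, small fixed error and sufficiently large $T$, the two theorems give these sample complexities:

| Error criterion | Attacks necessary and sufficient |
|---|---|
| $\ell_1$ error $\epsilon$ | $e^{\Theta(B/\epsilon)}\,T\log T$ |
| Excess log loss $\alpha$ | $(B/\alpha)^{\Theta(B/\alpha)}\,T\log T$ |

The exponential cost is therefore governed by resources, sensitivity and accuracy. The number of targets enters almost linearly.

Our *third contribution* marks the limits of this improvement. If strategies come from a random library of $N$ plans, learning takes $\Omega(N)$ attacks until $N$ is exponentially large, after which $O(T\log T)$ suffice (Theorem 4). Finding a near-optimal defense takes exponentially many attacks in the worst case, however the data are collected (Theorem 5).

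## 2. Related Work

Haghtalab et al. [2] learn logit adversaries whose utility for a target depends only on that target's coverage. We impose no such separability. General results on non-parametric regression [3] and conditional densities [4] express rates through metric entropy, which for Lipschitz classes is exponential in the dimension in the worst case. Under product distributions, the low-degree method [5] gives polynomial bounds whose exponent grows as the error shrinks.

The closest work to our upper bound is structural. Friedgut [6] showed that Boolean functions of small total influence are close to functions of few variables. Austin [7] and Benjamini, Ellis, Friedgut, Keller and Sen [8] proved analogous statements for Lipschitz maps between product spaces. For independent coverages and attack probabilities of order $1/T$, results of this kind already lead to an $O(T\log T)$ bound. Our upper bound builds on this idea. It also handles the budget constraint, arbitrary attack probabilities and log loss, and it attains the optimal exponent in each coefficient. Logarithmic dependence on dimension is also known for learning bounded low-degree functions [9].

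Our lower bound uses the ball-carving partitions of Charikar et al. [10] to build a new family of adversaries. We know of no earlier bound showing that the factor $T\log T$, or either coefficient, is necessary for this class. Other borrowed tools are credited where they appear.

## 3. SSG Preliminaries

There are $T\ge2$ targets and $K$ resources, with $1\le K\le T$. The defender's mixed strategies form the polytope
$$X=\Big\{x\in[0,1]^T:\ \sum_jx_j\le K\Big\}.$$
Against $x$, the adversary attacks target $i$ with probability $q_i(x)$. The defender's utility is $\sum_iq_i(x)U_i(x_i)$, where each $U_i$ is a known increasing affine function.

**Lipschitz adversaries.** Let $\mathcal Q_L$ contain all response functions satisfying
$$\|q(x)-q(x')\|_1\le L\|x-x'\|_1\qquad\text{for all }x,x'\in X.$$
This is the assumption on the true adversary in Theorem 4 of [1]. Throughout, $B=KL\ge1$.

The class $\mathcal Q_L$ contains the NPL model with logit constant $L/3$ [1, Lemma 7]. Our lower bounds concern $\mathcal Q_L$, not this smaller model.

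Fixed $B$ does not require fixed $K$. Consider a generalized SUQR response $q_i\propto e^{wx_i+c_i}$ with $|w|+\max_{i,j}|c_i-c_j|\le M$. It satisfies $\|\partial q/\partial x_j\|_1\le2|w|q_j\le2Me^M/T$, so $KL\le 2Me^M$ for every $K$.

## 4. Learning Framework for SSG

Let $\mu$ be the uniform distribution on $X$. The learner sees $m$ independent pairs $(x,y)$, where $x\sim\mu$ and $y\sim q(x)$. It may output any response function $\hat q$. We use two errors:
$$\mathrm{err}_1=\mathbb E_\mu\|q(x)-\hat q(x)\|_1,\qquad \mathrm{err}_{KL}=\mathbb E_\mu\,\mathrm{KL}(q(x)\,\|\,\hat q(x)).$$
The first controls the average error in predicted utility. The second is the log-loss risk of $\hat q$ minus that of the truth.

**PAC learnability.** A learner *succeeds* if $\mathrm{err}_1\le\epsilon$ in the $\ell_1$ problem, or if $\mathrm{err}_{KL}\le\alpha$ in the log-loss problem. It must succeed with probability at least $1-\delta$ for every $q\in\mathcal Q_L$.

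| Notation | Meaning |
|---|---|
| $\sigma=K/T$ | Resources per target |
| $\bar q_i=\mathbb E_\mu q_i$ | Overall attack rate at target $i$ |
| $d$ | $B/\epsilon$ for $\ell_1$ error; $(B/\alpha)\log(B/\alpha)$ for log loss |
| $c,C$ | Positive absolute constants that may change between uses |

We need some geometry. Let $P_r(R)=\{x\in[0,1]^r:\sum_jx_j\le R\}$ have volume $V_r(R)$, with $V_0(R)=\mathbf 1[R\ge0]$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $V_r$ is log-concave.

**Lemma 1.**

(a) *Under $\mu$, $\mathbb E x_j^p\le p!\,\sigma^p$ for every integer $p\ge1$.*

(b) *Under the uniform distribution on $P_n(R)$, any $r$ coordinates have joint density at most $(e/s)^r$, for every $0<s\le\min(1,R/n)$.*

*Proof.* (a) Symmetry gives $\mathbb Ex_j\le\sigma$. A nonnegative variable $Y$ with log-concave density satisfies $\mathbb EY^p\le p!(\mathbb EY)^p$ [11].

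(b) The density is at most $V_{n-r}(R)/V_n(R)$. The body $P_n(R)$ contains $[0,s]^r\times(1-r/n)P_{n-r}(R)$, and $(1-r/n)^{n-r}\ge e^{-r}$. ∎

An $\ell_1$ ball of radius $\rho$ in $\mathbb R^r$ has volume $(2\rho)^r/r!\le(2e\rho/r)^r$. Hence
$$\mu(\text{any ball of radius }\rho)\le(2e^2\rho/K)^T.\tag{1}$$

## 5. Sample Complexity

We begin with a general result that reduces learning to finding a small dictionary of functions. The learner and the proof are in Section 6.

**Theorem 1.** *Let $\mathcal D$ be a finite set of bounded nonnegative measurable functions on $X$. Let $0<\epsilon\le1/3$ and $v\ge1$. Suppose that*
$$\sum_i\min_{g\in\mathcal D}\mathbb E|q_i-g|\le\epsilon,\qquad \sum_i\operatorname{Var}(q_i)\le v^2/T.$$
*Then $m\ge T\epsilon^{-2}\log(4T|\mathcal D|^2/\delta)$ samples suffice to obtain, with probability at least $1-\delta$,*
$$\mathrm{err}_1\le28\epsilon,\qquad \mathrm{err}_{KL}\le62\,\epsilon\log(v/\epsilon).$$

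### 5.1 Upper bound

We first generate $x$ from fair coins so that flipping one coin has little effect. This combines sequential sampling with a monotone coupling in the style of Efron [12] and the binary expansions of [13].

Let $u_1,\dots,u_T$ be independent and uniform on $(0,1)$. Let $\Phi_j(\cdot\,;R)$ be the quantile function of the density proportional to $V_{T-j}(R-t)\mathbf 1_{[0,1]}(t)$. Put
$$R_1=K,\qquad x_j=\Phi_j(u_j;R_j),\qquad R_{j+1}=R_j-x_j.$$
These are the successive conditional distributions of $\mu$, so $x\sim\mu$. Each $\Phi_j(\cdot\,;R)$ is strictly increasing, so $u$ can be recovered from $x$.

The binary digits of the $u_j$ are independent fair coins. Let $z\in\{0,1\}^{Tb_0}$ list the first $b_0$ digits of every $u_j$, and put $g_i(z)=\mathbb E[q_i(x)\mid z]$. For a function $g$ on a Boolean cube, define
$$I(g)=\sum_b\mathbb E|g(z)-g(z^{\oplus b})|,$$
where $z^{\oplus b}$ is $z$ with coin $b$ flipped.

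**Lemma 2.** *Every $q\in\mathcal Q_L$ satisfies*
$$\sum_iI(g_i)\le CB,\qquad \sum_i\operatorname{Var}(q_i)\le \frac{CB^2}{T},\qquad \sum_i\mathbb E|q_i-g_i|\le CB\,2^{-b_0/2}.$$

*Proof.* If $f$ is log-concave, $R'>R$ and $t'>t$, then
$$f(R'-t')f(R-t)\ge f(R'-t)f(R-t').$$
Taking $f=V_{T-j}$ shows that the law of $x_j$ increases with the budget $R$ in likelihood-ratio order. The leftover budget $w=R-x_j$ has density proportional to $V_{T-j}(w)\mathbf 1_{[0,1]}(R-w)$. Taking $f=\mathbf 1_{[0,1]}$ shows that its law also increases with $R$. The quantiles of both laws are therefore nondecreasing in $R$, which gives
$$0\le\Phi_j(u;R')-\Phi_j(u;R)\le R'-R.$$

Now change only $u_j$, and suppose that $x_j$ moves by $\Delta$. The two remaining budgets differ by $|\Delta|$. At each later step, this gap shrinks by exactly the amount that the coordinate moves. Thus $x$ moves by at most $2|\Delta|$ in $\ell_1$.

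Flipping digit $b$ of $u_j$ exchanges points at distance $h=2^{-b}$. Write $\Phi=\Phi_j(\cdot\,;R_j)$. For $p\in\{1,2\}$ and $s\ge t\ge0$ we have $(s-t)^p\le s^p-t^p$, so
$$\mathbb E[|\Delta|^p\mid R_j]\le2\int_0^{1-h}\!\big(\Phi(u+h)^p-\Phi(u)^p\big)du\le2\int_{1-h}^1\!\Phi^p\le2\sqrt{h\,\mathbb E[x_j^{2p}\mid R_j]}.$$
Let $q^{j,b}$ be the response after this flip. Lemma 1(a) and the identity $L\sigma=B/T$ give
$$\mathbb E\|q-q^{j,b}\|_1^p\le C\,2^{-b/2}(B/T)^p.\tag{2}$$

Summing (2) with $p=1$ and applying Jensen's inequality proves the first claim. For the others, reveal the coins one at a time, starting with $z$. The martingale increment of $q_i$ at coin $(j,b)$ is a conditional expectation of $(q_i-q_i^{j,b})/2$. Orthogonality of increments, $\|\cdot\|_2\le\|\cdot\|_1$ and (2) with $p=2$ prove the second claim. Summing (2) with $p=1$ over all $j$ and all $b>b_0$ proves the third. ∎

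The next lemma is Friedgut's argument [6], arranged so that the error is linear in the influence. Linearity lets us add errors over level sets and targets. We write $\hat f(S)$ for the coefficient of the parity $\chi_S$ in $f$, and use the hypercontractive inequality $\sum_{|S|\le k}\hat f(S)^2\le3^k\|f\|_{4/3}^2$ [14, Chapter 9].

**Lemma 3.** *For each integer $k\ge2$ there is a family $\mathcal B$ of Boolean functions on $\{0,1\}^n$, each depending on at most $e^{Ck}$ coins, with*
$$\log|\mathcal B|\le e^{Ck}\log(n+1)+e^{Ck^2}.$$
*Every $f:\{0,1\}^n\to\{0,1\}$ has an $f'\in\mathcal B$ with $\Pr(f\ne f')\le2I(f)/k$.*

*Proof.* Put $s=k^39^k$. Let $\mathcal B$ contain all functions $\mathbf 1[P>1/2]$, where $P$ has degree at most $k$ and involves at most $s$ coins. There are at most $(n+1)^s$ choices of coins. For each choice, the polynomials form a space of dimension at most $(s+1)^k$ on at most $2^s$ points. Sauer's lemma allows at most $(2^s+1)^{(s+1)^k}$ threshold functions. This proves the size bound.

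If $I(f)\ge k$, take $f'=0$. Otherwise put $I_b=\Pr(f(z)\ne f(z^{\oplus b}))$ and $J=\{b:I_b\ge k^{-2}9^{-k}\}$. Then $|J|\le s$. Apply hypercontractivity to $(f(z)-f(z^{\oplus b}))/2=\sum_{S\ni b}\hat f(S)\chi_S(z)$ to get
$$\sum_{|S|\le k,\ S\not\subseteq J}\hat f(S)^2\le\frac{3^k}{4}\sum_{b\notin J}I_b^{3/2}\le\frac{I(f)}{4k}.$$
Since $I(f)=4\sum_S|S|\hat f(S)^2$, the weight above degree $k$ is also at most $I(f)/(4k)$. Take $P=\sum_{S\subseteq J,\,|S|\le k}\hat f(S)\chi_S$. Thresholding it at $1/2$ has error at most $4\|f-P\|_2^2\le2I(f)/k$. ∎

**Lemma 4.** *For each integer $k\ge\max(2,B)$ there is a dictionary $\mathcal D$ with $\log|\mathcal D|\le e^{Ck}\log T+e^{Ck^2}$ such that every $q\in\mathcal Q_L$ satisfies*
$$\sum_i\min_{g\in\mathcal D}\mathbb E|q_i-g|\le CB/k.$$

*Proof.* Set $b_0=\lceil2\log_2k\rceil$, $\eta=1/(kT)$, $W=k^2/T$ and $r_0=2k^3+1$. Let $\mathcal D$ contain the functions
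$$a+\eta\sum_{r=1}^{r_0}f_r(z),\qquad a\in\eta\mathbb Z\cap[0,1],\quad f_r\in\mathcal B.$$
Lemma 3 gives the size bound.

Fix a target $i$ and put $a=\max\{0,\eta\lfloor(\bar q_i-W)/\eta\rfloor\}$. The interval $[a,a+r_0\eta]$ contains every nonnegative number within $W$ of $\bar q_i$. Clipping $g_i$ to this interval therefore changes it by at most $\operatorname{Var}(q_i)/W$ in $L^1$.

We have $I(g_i)=\int I(\mathbf 1[g_i>t])\,dt$. In each interval $[a+(r-1)\eta,a+r\eta)$, choose $t_r$ at which the integrand is at most its average. Then
$$\eta\sum_r I(\mathbf 1[g_i>t_r])\le I(g_i),$$
and $a+\eta\sum_r\mathbf 1[g_i>t_r]$ is pointwise within $\eta$ of the clipped function. Replace each indicator using Lemma 3. The result lies in $\mathcal D$, and its $L^1$ distance from $q_i$ is at most
$$\mathbb E|q_i-g_i|+\operatorname{Var}(q_i)/W+\eta+2I(g_i)/k.$$
By Lemma 2, the sum over targets is at most $C(B/k+B^2/k^2+1/k)\le CB/k$. ∎

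**Theorem 2.** *Let $B\ge1$ and let the error parameter, $\epsilon$ or $\alpha$, be at most $1/3$. Under $\mu$, the class $\mathcal Q_L$ is learnable with sample complexity at most*
$$T\left(e^{Cd}\log(T/\delta)+e^{Cd^2}\right).$$

*Proof.* Apply Theorem 1 at accuracy $\epsilon'$, with $v=CB$ from Lemma 2 and $k=\lceil CB/\epsilon'\rceil$ in Lemma 4. For $\ell_1$ error, take $\epsilon'=\epsilon/28$. For log loss, take $\epsilon'=c\alpha/\log(B/\alpha)$, with $c$ small enough that $62\epsilon'\log(v/\epsilon')\le\alpha$. In both cases $1/\epsilon'\le k\le Cd$. ∎

### 5.2 Lower bound

We split the targets into blocks of size $k$. The hard adversary inspects a random block, classifies its coverage into one of $2^k$ colors, and looks up a target in a secret table. The table holds roughly $2^kT\log T$ bits, up to powers of $k$, while an attack reveals only $O(k)$ bits.

The main difficulty is to distinguish exponentially many colors with a Lipschitz constant that does not grow with $k$.

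Let $k\ge2^{14}$ be a power of two, let $A=2^k$, and assume $T\ge2^{10k}$. Let $\xi,\xi'$ be two disjoint blocks of $k$ coordinates of $x\sim\mu$. For colors $a,a'\in\mathbb Z_A$, write $a\equiv a'$ for congruence modulo $k$.

**Lemma 5.** *There are functions $\phi_a:[0,1]^k\to[0,1]$, for $a\in\mathbb Z_A$, whose positivity sets $Z_a=\{\phi_a>0\}$ are disjoint and which satisfy:*

1. $\sum_a|\phi_a(\zeta)-\phi_a(\zeta')|\le C\|\zeta-\zeta'\|_1/\sigma$ *for all* $\zeta,\zeta'$;
2. $w:=\mathbb E\sum_a\phi_a(\xi)\ge1/2$;
3. $\sum_{a\equiv a'}\Pr(\xi\in Z_a,\ \xi'\in Z_{a'})\le16/k$;
4. $\sum_a\Pr(\xi\in Z_a)^2\le8/A$.

*Proof.* Put $D=k\sigma/128$ and $\rho=D/(16k)=\sigma/2048$. Draw centers $o_1,o_2,\dots$ independently and uniformly from a box containing the $(D+\rho)$-neighborhood of $[0,1]^k$. Define $\psi_t(\zeta)$ by clipping
$$\frac1\rho\min\Big\{D-\|\zeta-o_t\|_1,\ \ \min_{s<t}\|\zeta-o_s\|_1-D\Big\}$$
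to $[0,1]$. Each $\psi_t$ is $1/\rho$-Lipschitz. The sets $\{\psi_t>0\}$ are disjoint and have diameter at most $2D$.

Give each index $t$ an independent uniform color, and let $\phi_a$ be the sum of the $\psi_t$ with color $a$. At most two of the $\psi_t$ are nonzero at $\zeta$ or $\zeta'$, so property 1 always holds.

Fix $\zeta$ and consider the first center within $D+\rho$ of it. If this center is within $D-\rho$, then $\sum_t\psi_t(\zeta)=1$. This has probability $((D-\rho)/(D+\rho))^k\ge7/8$. By Markov's inequality applied to $1-w$, property 2 fails with probability at most $1/4$.

A ball of radius $2D$ has volume at most $(e\sigma/32)^k$. Given $\xi$ with $\|\xi\|_1\le K/2$, Lemma 1(b) bounds the density of $\xi'$ by $(2e/\sigma)^k$. Also $\Pr(\|\xi\|_1>K/2)\le2k/T$. Hence
$$\Pr(\|\xi-\xi'\|_1\le2D)\le2k/T+(e^2/16)^k\le3/k.$$
Points farther apart than $2D$ cannot share an index $t$, so they receive congruent colors with probability at most $1/k$. The sum in property 3 thus has expectation at most $4/k$.

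Similarly, two independent copies of $\xi$ are within $2D$ with probability at most $2^{-k}$. The sum in property 4 therefore has expectation at most $2/A$. Each of properties 3 and 4 fails with probability at most $1/4$, so some outcome satisfies all four. ∎

**The adversaries.** Put $H=\lfloor(T-1)/(kA)\rfloor$ and $G=AH$. Then $H\ge\sqrt T$ and $G\ge T/(4k)$. Name the first $Gk$ targets by triples $(s,h,l)\in\mathbb Z_A\times[H]\times\mathbb Z_k$. Write $x[s,h]$ for the block of $k$ coverages with first indices $(s,h)$.

A *table* $\pi$ specifies a permutation $\pi_{s,a}$ of $[H]$ for each $s,a\in\mathbb Z_A$. It has $AG$ entries $\pi_{s,a}(h)$. For $0<\theta\le1$, define
$$r^\pi_{s,h,l}(x)=\sum_{a\equiv l}\phi_a\big(x[s+a,\pi_{s,a}(h)]\big),\qquad q^\pi_{s,h,l}(x)=\frac{\theta}{G}\,r^\pi_{s,h,l}(x).$$
All remaining probability goes to target $T$.

Each pair of a block and a color appears in exactly one of these sums. So $\sum_i r_i^\pi(x)$ is at most $G$, has mean $Gw$, and does not depend on $\pi$. In particular, $q^\pi$ is a valid response and $q_T^\pi$ is the same for all tables.

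By property 1, the Lipschitz constant of $q^\pi$ is at most $C\theta/(G\sigma)\le C_1\theta k/K$, for an absolute constant $C_1$. Therefore
$$q^\pi\in\mathcal Q_L\quad\text{whenever}\quad C_1\theta k\le B.\tag{3}$$

**Lemma 6.** *There is a set $\Pi$ of tables with $\log|\Pi|\ge 2^kT\log T/(16k^2)$ such that all distinct $\pi,\pi'\in\Pi$ satisfy*
$$\frac1G\,\mathbb E\sum_i r_i^{\pi'}\,\mathbf 1[r_i^\pi>0]\le\frac4{\sqrt k}.\tag{4}$$

*Proof.* Since $H!/(H-t)!\ge(H/e)^t$, a random table agrees with a fixed table on any specified $t$ entries with probability at most $(e/H)^t$. The probability of more than $AG/k$ agreements is thus at most
$$2^{AG}(e/H)^{AG/k}\le H^{-AG/(2k)},$$
where we used $H\ge2^{5k}$. Greedy selection gives at least $H^{AG/(2k)}$ tables, any two of which agree on at most a $1/k$ fraction of entries. This proves the size bound.

To prove (4), bound each of its two factors by the corresponding sum with $\phi_a$ replaced by $\mathbf 1_{Z_a}$, and expand. For fixed $(s,h)$, the terms are indexed by pairs $a\equiv a'$. The two blocks in a term are distinct unless $a=a'$ and $\pi_{s,a}(h)=\pi'_{s,a}(h)$.

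By the symmetry of $\mu$ and property 3, the terms with distinct blocks contribute at most $16/k$. Let $\beta_a$ be the fraction of pairs $(s,h)$ on which the tables agree at color $a$. Then $\sum_a\beta_a^2\le\sum_a\beta_a\le A/k$. By property 4, the other terms contribute
$$\sum_a\beta_a\Pr(\xi\in Z_a)\le\sqrt{(A/k)(8/A)}=\sqrt{8/k}.$$
The total is at most $4/\sqrt k$. ∎

**Lemma 7.** *A fixed predictor has $\mathrm{err}_1<\theta/8$ for at most one table in $\Pi$. It has $\mathrm{err}_{KL}<(\theta/8)\log k$ for fewer than $k$ tables in $\Pi$.*

*Proof.* Count only targets at which $r^\pi_i=0$. By (4), distinct tables satisfy
$$\mathbb E\|q^\pi-q^{\pi'}\|_1\ge\theta(w-4/\sqrt k)\ge\theta/4.$$
This proves the first claim.

Next take $k$ distinct tables. Let $q^{\rm av}$ and $r^{\rm av}$ be the averages of their functions. Target $T$ contributes nothing to the divergence from $q^{\rm av}$. For each chosen table $\pi$, the log-sum inequality and (4) give
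$$\mathbb E\,\mathrm{KL}(q^\pi\|q^{\rm av})\ge\theta w\log\frac{w}{G^{-1}\mathbb E\sum_i r_i^{\rm av}\mathbf 1[r_i^\pi>0]}\ge\theta w\log\frac{w}{1/k+4/\sqrt k}.$$
This is at least $(\theta/2)\log(\sqrt k/10)\ge(\theta/8)\log k$. Among all predictors, $q^{\rm av}$ minimizes the average divergence from these $k$ responses. So every predictor has at least this error for one of them. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $B\ge1$, let the error parameter, $\epsilon$ or $\alpha$, be at most $c$, and let $T\ge e^{Cd}$. Any learner that succeeds with probability at least $2/3$ for every $q\in\mathcal Q_L$ needs*
$$m\ge e^{cd}\,T\log T$$
*attacks. This holds even if it chooses its training strategies adaptively, with error still measured under $\mu$.*

*Proof.* For $\ell_1$ error, put $\theta=9\epsilon$. For log loss, put $\theta=9\alpha/\log k$. In each case take the largest power of two $k$ with $C_1\theta k\le B$. Then $k=\Theta(d)$. The hypotheses ensure that $k\ge2^{14}$, $\theta\le1$ and $T\ge2^{10k}$. By (3), every $q^\pi$ belongs to $\mathcal Q_L$.

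Draw $\pi$ uniformly from $\Pi$. Let $Q$ put mass $1/2$ on target $T$ and spread the rest evenly. Since $r_i^\pi\le A/k$, we have $q_i^\pi(x)/Q_i\le8A$ for all $i$ and $x$. Hence $\mathrm{KL}(q^\pi(x)\|Q)\le\log(8A)\le k$ at every strategy.

By the chain rule, the mutual information between $\pi$ and the learner's transcript is at most $mk$, even with adaptive choices. By Lemma 7, any output succeeds for at most $k$ tables. Fano's inequality for lists now gives
$$\frac23\le\frac{mk+\log2}{\log(|\Pi|/k)}.$$
By Lemma 6, $m\ge2^kT\log T/(50k^3)\ge2^{k/2}T\log T$. ∎

Once $\log T\ge e^{Cd^2}$, the second term in Theorem 2 is dominated by the first. The sample complexity at $\delta=1/3$ is then $e^{\Theta(d)}T\log T$, which gives both rows of the table in the introduction.

### 5.3 Finite libraries of strategies

Suppose that the defender draws $N$ strategies from $\mu$ once and afterwards plays uniformly from this library. Training and evaluation both use the resulting distribution $\mu_N$. The learner knows the library, and the adversary in $\mathcal Q_L$ may depend on it.

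**Theorem 4.** *Let $B\ge1$ and $\epsilon\le1/9$. Each statement below holds with probability at least $0.9$ over the library.*

(a) *If $N\le(cB/\epsilon)^T$, attaining $\ell_1$ error $\epsilon$ with probability $2/3$ requires more than $N/4$ attacks.*

(b) *If $N\ge(CB/\epsilon)^{T+2}$, the $\ell_1$ bound of Theorem 2 holds under $\mu_N$.*

*Proof.* (a) Put $\rho=17\epsilon/L$. Call a library point isolated if no other lies within distance $\rho$. By (1), each point is isolated with probability at least $19/20$. With probability at least $0.9$, at least half are isolated.

Give the isolated points $x^t$ independent uniform signs $s_t$, and set
$$q_1(x)=\frac12+\frac L2\sum_t s_t\Big(\frac\rho2-\|x-x^t\|_1\Big)_+,\qquad q_2=1-q_1.$$
The tents have disjoint interiors, so $q\in\mathcal Q_L$. If $m\le N/4$, at least $N/4$ isolated points are unseen, and their signs are independent of the data. At each such point, the two possible responses are $L\rho$ apart. With probability at least $1/2$, the learner errs by at least $L\rho/2$ on half of these points. Its error is then at least $17\epsilon/16$.

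(b) Partition $X$ into $n\le(CB/\epsilon)^T$ cells of diameter at most $\epsilon/L$. The expected $\ell_1$ difference between the cell masses of $\mu$ and $\mu_N$ is at most $\sqrt{n/N}$. With probability at least $0.9$, this difference is at most $\epsilon$.

For $q,q'\in\mathcal Q_L$, the function $\|q(x)-q'(x)\|_1$ is $2L$-Lipschitz and bounded by $2$. Its means under $\mu$ and $\mu_N$ then differ by at most $4\epsilon$.

Take a dictionary from Lemma 4 with error $\epsilon$. For each member of $\mathcal D^T$ within $\epsilon$ of $\mathcal Q_L$, select one response in $\mathcal Q_L$ that is this close. The selected set $\mathcal F$ is a $2\epsilon$-cover under $\mu$, and hence a $6\epsilon$-cover under $\mu_N$. Also $\log|\mathcal F|\le T\log|\mathcal D|$.

Apply the minimum-distance estimate to the corresponding joint laws of $(x,y)$. With probability $1-\delta$, its $L^1$ error is at most three times the best error in $\mathcal F$, plus $4\sqrt{\log(2|\mathcal F|^2/\delta)/(2m)}$ [15, Chapter 6]. Rescaling $\epsilon$ completes the proof. ∎

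The cost of learning is thus not monotone in variety. New strategies first add independent unknowns. Once the library is dense, the Lipschitz condition ties those unknowns together.

## 6. Learning Algorithm

The learner applies the minimum-distance method [15] separately to each target. Its *tests* are $X$ and the sets $\{g>g'\}$ for $g,g'\in\mathcal D$. Let $\hat\nu_i(E)$ be the fraction of samples with $x\in E$ and $y=i$.

1. For each $i$, choose $\hat g_i\in\mathcal D$ to minimize $\max_E|\mathbb E[g\mathbf 1_E]-\hat\nu_i(E)|$, where $E$ ranges over the tests.
2. Normalize: $\tilde q_i=\hat g_i/\sum_j\hat g_j$. Use the uniform distribution wherever the denominator vanishes.
3. Output $\hat q=(1-\epsilon)\tilde q+\epsilon p$, where $p_i=\frac12(\hat\nu_i(X)+1/T)$.

*Proof of Theorem 1.* Put $\ell=\log(4T|\mathcal D|^2/\delta)$. By Bernstein's inequality, with probability at least $1-\delta$, all targets and tests satisfy
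$$|\hat\nu_i(E)-\mathbb E[q_i\mathbf 1_E]|\le e_i:=\sqrt{2\bar q_i\ell/m}+\ell/m.$$
By Cauchy–Schwarz, $\sum_ie_i\le2\epsilon$.

Let $g_i^*$ be the best approximation to $q_i$ in $\mathcal D$, with $L^1$ error $a_i$. Step 1 gives $|\mathbb E[(\hat g_i-g_i^*)\mathbf 1_E]|\le2(a_i+e_i)$ for every test. Using the tests $\{\hat g_i>g_i^*\}$ and $\{g_i^*>\hat g_i\}$ yields
$$\mathbb E|\hat g_i-q_i|\le5a_i+4e_i.$$
These errors sum to at most $13\epsilon$. Normalization at most doubles the error, and step 3 adds at most $2\epsilon$. Thus $\mathrm{err}_1\le28\epsilon$.

For log loss, the test $X$ gives $\bar q_i\le2\hat\nu_i(X)+4\ell/m\le4p_i$. Since also $p_i\ge1/(2T)$,
$$\mathbb E\sum_i\frac{q_i^2}{\hat q_i}\le\frac1\epsilon\sum_i\frac{\bar q_i^2+\operatorname{Var}(q_i)}{p_i}\le\frac{4+2v^2}{\epsilon}\le\frac{6v^2}{\epsilon}.$$
For $t\ge0$ and $\Lambda\ge e$, we have
$$t\log t-t+1\le|t-1|\log\Lambda+t^2/\Lambda.$$
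This is immediate for $t\le1$. For $t>1$, the left side is at most $(t-1)\log t$, and $\log t\le\log\Lambda+t/\Lambda$.

Apply this with $t=q_i/\hat q_i$ and $\Lambda=(v/\epsilon)^2$. Multiplying by $\hat q_i$, summing and averaging gives
$$\mathrm{err}_{KL}\le56\epsilon\log(v/\epsilon)+6\epsilon\le62\epsilon\log(v/\epsilon).\qquad∎$$

For fixed $B$ and accuracy, the dictionary has polynomial size in $T$, and each member depends on boundedly many coins. The search in step 1 is therefore polynomial in $T$, although its exponent is far too large for practical use.

## 7. Utility Bounds

The improvement does not extend to planning. The following is the usual hidden-peak argument for Lipschitz bandits [16], placed in an SSG.

**Theorem 5.** *For every $0<\gamma\le1/8$ there are payoffs in $[-1,0]$ with the following property. Any learner that finds a $\gamma$-optimal strategy with probability at least $2/3$ for every $q\in\mathcal Q_L$ needs at least*
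$$\frac23\left(\frac{B}{32e^2\gamma}\right)^T-1$$
*attacks, even with adaptive data collection.*

*Proof.* Let $U_1(x_1)=-1+\gamma x_1$, and let $U_i(x_i)=-\gamma+\gamma x_i$ for $i>1$. The utility is always within $\gamma$ of $-q_1(x)$.

Put $\rho=16\gamma/L$. By (1), a maximal $\rho$-separated subset of $X$ has $N\ge(B/(32e^2\gamma))^T$ points. Choose one of them, $x^*$, uniformly at random, and set
$$q_1(x)=\frac12-\frac L2\Big(\frac\rho2-\|x-x^*\|_1\Big)_+,\qquad q_2=1-q_1.$$
The utility at $x^*$ is at least $-1/2+3\gamma$. Outside the open ball of radius $\rho/2$ around $x^*$, it is at most $-1/2+\gamma$. A successful output must lie in this ball.

Couple the learner with its run against the constant response $q_1=q_2=1/2$. That run's deployments and output meet at most $m+1$ of the $N$ disjoint balls. If they miss the chosen ball, the runs coincide and the learner fails. Its success probability is therefore at most $(m+1)/N$. ∎

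**Discussion of assumptions.** This is consistent with the utility theorem of [1]. That theorem requires a small ball around the optimum to have mass greater than $\alpha^{1/3}$. Under $\mu$, inequality (1) shows that this forces $\alpha$ to be exponentially small in $T$ whenever the radius is at most $K/(4e^2)$. Accurate prediction and poor planning can thus coexist even when the data are spread perfectly evenly.

## 8. Conclusion

Under uniformly random strategies, with fixed $KL\ge1$ and small fixed error, Lipschitz adversaries have sample complexity $\Theta(T\log T)$. For both $\ell_1$ error and log loss, we determined the large-$T$ coefficient up to an absolute constant in its exponent.

For smaller $T$, our upper bound has an additional term $Te^{O(d^2)}$ that we have not shown to be necessary. It comes from counting Fourier coefficients in Lemma 3. Whether it can be reduced to $Te^{O(d)}$ remains open.
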